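\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}

\title{Sharp nonergodic convergence rates for the\\ forward-Douglas-Rachford splitting scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-Douglas-Rachford splitting (FDRS) algorithm minimizes the sum of a convex function $f$ and a smooth convex function over a subspace. When $f$ is Lipschitz, the known bound on the objective error of its $k$th iterate is of order $1/\sqrt{k}$ however the stepsize is chosen. This is the rate of the subgradient method.

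We determine the worst-case error of the last iterate, up to a constant factor, as a function of the stepsize $\gamma$, the initial distance $R$ to a fixed-point, and the regularity of $f$. For $M$-Lipschitz $f$ it is $R^2/(\gamma k)+M\min\{R,\gamma M\}/\sqrt{k}$. Consequently, with a constant stepsize chosen for a run of $N$ iterations, unmodified FDRS has last-iterate error $O(N^{-3/4})$, and no constant stepsize gives a better exponent. We obtain the corresponding sharp bounds when $\nabla f$ is H\"older continuous with exponent $\nu$: the worst-case rate is $O(1/k)$ exactly when $\nu\ge\sqrt5-2$. The upper bounds extend to Douglas-Rachford splitting, three-operator splitting, and the Chambolle-Pock algorithm.
\end{abstract}

\section{Introduction}

Splitting schemes minimize a sum of convex functions by working with one summand at a time. The forward-Douglas-Rachford splitting (FDRS) algorithm of Brice\~no-Arias~\cite{BA} applies to the problem
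\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in V}\; f(x)+g(x),
\end{equation}
where $V$ is a closed subspace of a real Hilbert space $\cH$ and $g$ is smooth. An iteration costs one proximal step on $f$, one gradient of $g$, and projections onto $V$. For $g=0$ the method is Douglas-Rachford splitting (DRS)~\cite{LM}, and for $V=\cH$ it is forward-backward splitting.

Davis~\cite{D} proved that the objective error of FDRS is $O(1/k)$ at the averaged (ergodic) iterate and $o(1/\sqrt k)$ at the last (nonergodic) iterate. Let $\gamma$ be the stepsize, let $R$ be the initial distance to a fixed-point, and let $f$ be $M$-Lipschitz, so that the whole objective can be evaluated at the feasible iterate. His nonergodic bound \cite[Theorem 3.4 and Corollary 3.5]{D} then has the order
\begin{equation}\label{eq:old}
\frac{R^2}{\gamma\sqrt{k}}+\frac{MR}{\sqrt{k}}.
\end{equation}
An example of Davis and Yin~\cite{DY1} shows that the exponent $1/2$ is correct at a fixed stepsize, and no choice of $\gamma$ removes the last term of~\eqref{eq:old}. For this reason FDRS is regarded as little faster than the subgradient method in the worst case. When $\nabla f$ is Lipschitz, \cite[Theorem 5.2]{D} gives the rate $o(1/k)$, but only for the best iterate.

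Later work has refined other parts of this picture. Molinari, Liang, and Fadili~\cite{MLF} obtained best-iterate and ergodic rates for a Bregman divergence. Exact worst-case bounds are known for the residual of DRS~\cite{AZ} and for ergodic primal-dual gaps~\cite{NSJM}. For DRS with a Lipschitz differentiable term and a restricted stepsize, last-iterate rates of order $1/k$ were proved by Davis and Yin~\cite{DY2} and sharpened by Liu and Hu~\cite{LH}. Modified algorithms reach $O(1/k)$ at the last iterate without smoothness~\cite{LL}. For the last iterate of FDRS or DRS itself with Lipschitz $f$, we know of no published general bound of better order than~\eqref{eq:old}.

\subsection*{Application: learning with a Lipschitz loss}
Consider minimizing $g_0(w)+f_0(Aw)$, where $A$ is a data matrix, $g_0$ is a smooth regularizer, and $f_0$ is a sum of hinge or absolute losses. This is~\eqref{eq:prob} with $x=(w,a)$, $f(x)=f_0(a)$, $g(x)=g_0(w)$, and $V$ the graph of $A$. The function $f$ is Lipschitz and nonsmooth. The losses $|\cdot|^{1+\nu}$ of robust regression have H\"older continuous derivatives.

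\subsection{Goals, challenges, and approaches}

Our goal is the true worst-case error of the last iterate. The proof of~\eqref{eq:old} multiplies the norm of the fixed-point residual by $R/\gamma$, and bounds that norm by $R/\sqrt k$. Both steps are wasteful when $\gamma M\ll R$. Slow decay of the residual comes from a rotation between primal and dual variables, and the dual variables of a Lipschitz problem can only support rotations of radius about $\gamma M$. The challenge is to turn this observation into a bound for arbitrary convex functions. We prove the following.

\begin{enumerate}[label=(\roman*)]
\item Under the hypotheses of \cite[Corollary 3.5]{D}, the bound~\eqref{eq:old} improves to
\[
\frac{R^2}{\gamma k}+\frac{M\min\{R,\gamma M\}}{\sqrt k}
\]
(Corollary~\ref{cor:lip}). This is the case $\nu=0$ of our main result, Theorem~\ref{thm:main}, which covers subgradients that are H\"older continuous with any exponent $\nu\in[0,1)$. Examples in dimension two show that both terms are necessary (Theorem~\ref{thm:lower}).
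\item Let $D$ be the initial distance to a minimizer and let $1/\beta_V$ be the smoothness constant of $g$ on $V$. With the best constant stepsize, the worst-case error after $N$ iterations has the exact order
\[
\frac{D^2}{\beta_V N}+\frac{MD}{N^{3/4}}
\]
(Theorem~\ref{thm:tuned}). The bound~\eqref{eq:old} gives only $(D^2/\beta_V+MD)/\sqrt N$.
\item The rate $o(1/k)$ of \cite[Theorem 5.2]{D} holds for the last iterate, and it only requires $\nabla f$ to be H\"older continuous with exponent $\nu>\sqrt5-2\approx0.236$ (Corollary~\ref{cor:holder}). Below this threshold the worst-case rate is slower than $1/k$.
\item The upper bounds carry over to three-operator and primal-dual splittings (Section~\ref{sec:pd}).
\end{enumerate}

Both parts of the main proof compare iterates that are many steps apart. Comparisons at a lag of about $\sqrt k$ give a better residual bound. We then pass from the average over the second half of the run to the last iterate through shrinking windows. Shrinking windows were used for subgradient methods by Shamir and Zhang~\cite{SZ}; see also the moving comparison points of~\cite{ZG,LH}. What we add is a bilinear correction to the window average, which leaves an error that is quadratic in the oscillation of the subgradients. Our slow examples adapt the two-line construction of~\cite{BBNPW,DY1}.

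\subsection{Notation and facts}

We use the standard notation of~\cite{BC}. The indicator function of $V$ is $\chi_V$, the projection onto $V$ is $P_V$, and $\prox_{\gamma f}(x)$ is the minimizer of $f+\|\cdot-x\|^2/(2\gamma)$. Closed balls are denoted by $B(x,\rho)$. Set
\[
h:=g\circ P_V,\qquad F:=f+h+\chi_V,\qquad \Lambda_k:=\sum_{j=0}^k\lambda_j,\qquad \Lambda_{-1}:=0,
\]
where $(\lambda_j)_{j\ge0}$ are the relaxation parameters. The letters $C$ and $c$ denote positive constants that depend only on the numbers $\varepsilon$ and $\nu$ introduced below, and $a\lesssim b$ means $a\le Cb$.

\subsection{Assumptions}

\begin{assump}[Convexity and smoothness]\label{as:convex}
The function $f$ is closed, proper, and convex. The function $g$ is convex and differentiable, and $\nabla h$ is $(1/\beta_V)$-Lipschitz.
\end{assump}

By the Baillon-Haddad theorem~\cite{BC}, it follows that
\begin{equation}\label{eq:BH}
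\dotp{\nabla h(x)-\nabla h(y),x-y}\ge\beta_V\|\nabla h(x)-\nabla h(y)\|^2\qquad(x,y\in\cH).
\end{equation}

\begin{assump}[Solution existence]\label{as:exist}
The operator $\partial f+\nabla h+\partial\chi_V$ has a zero.
\end{assump}

\subsection{The FDRS algorithm}

Starting from $z^0\in\cH$, FDRS computes
\begin{equation}\label{eq:alg}
x_h^k=P_Vz^k,\qquad
x_f^k=\prox_{\gamma f}\bigl(2x_h^k-z^k-\gamma\nabla h(x_h^k)\bigr),\qquad
z^{k+1}=z^k+\lambda_k(x_f^k-x_h^k).
\end{equation}
Under Assumption~\ref{as:exist} the iteration has a fixed-point $z^*$, and $x^*:=P_Vz^*$ minimizes $F$ \cite[Section 2.2]{D}. We fix $z^*$ and put $R:=\|z^0-z^*\|$. We may suppose that $R>0$.

\begin{assump}[Parameters]\label{as:param}
We have $\gamma\in(0,2\beta_V)$, and there is an $\varepsilon>0$ such that $0<\lambda_j\le\bar\lambda:=2-\gamma/(2\beta_V)-\varepsilon$ for all $j$.
\end{assump}

The nonergodic results of~\cite{D} require this assumption together with $\inf_j\lambda_j>0$, in which case $\Lambda_k$ is of order $k+1$. A bound at iteration $k$ does not involve $\lambda_j$ for $j>k$, so we suppose without loss of generality that $\Lambda_k\to\infty$.

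\begin{assump}[H\"older regularity]\label{as:holder}
There are $\nu\in[0,1)$ and $L>0$ such that, for all $y,y'\in B(x^*,9R)$, the set $\partial f(y)$ is nonempty and
\begin{equation}\label{eq:holder}
\|p-p'\|\le L\|y-y'\|^\nu\qquad\bigl(p\in\partial f(y),\ p'\in\partial f(y')\bigr).
\end{equation}
\end{assump}

Here $0^0=1$. An $M$-Lipschitz function satisfies~\eqref{eq:holder} with $\nu=0$ and $L=2M$. Assumptions~\ref{as:convex}--\ref{as:holder} are in force unless stated otherwise. Our rates involve the function
\begin{equation}\label{eq:varrho}
\varrho(\Lambda):=(\gamma L)^{1/(1-\nu)}\Lambda^{-\kappa},\qquad \kappa:=\frac{1+\nu}{2(1-\nu)},
\end{equation}
which satisfies $\gamma L=\Lambda^{(1+\nu)/2}\varrho(\Lambda)^{1-\nu}$. For $\nu=0$ it equals $\gamma L/\sqrt\Lambda$.

\section{Subgradients and fundamental inequalities}\label{sec:fund}

The fundamental inequalities of~\cite{D} compare an iterate with a feasible point. In this section we compare two arbitrary iterates.

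\subsection{A subgradient representation of FDRS}

Indices $i,j$ range over $\{*,0,1,\dots\}$, where $*$ refers to the fixed-point. Define
\[
r^j:=x_f^j-x_h^j,\qquad u^j:=z^j-x_h^j,\qquad v^j:=\gamma\nabla h(x_h^j),\qquad s^j:=-r^j-u^j-v^j.
\]
We call $r^j$ the residual; note that $r^*=0$. The optimality conditions of the two proximal steps in~\eqref{eq:alg} are
\begin{equation}\label{eq:sub}
u^j\in\gamma\,\partial\chi_V(x_h^j),\qquad s^j\in\gamma\,\partial f(x_f^j).
\end{equation}
The next proposition collects variants of standard estimates \cite{D,DY1,DY3}. It is proved in Appendix~\ref{app:basic}.

\begin{proposition}[Convergence properties of FDRS]\label{prop:basic}\
\begin{enumerate}
\item\label{b:mono} For all $i,j$, we have $\dotp{s^j-s^i,x_f^j-x_f^i}\le-\dotp{r^j-r^i,z^j-z^i}$.
\item\label{b:fejer} The sequence $(\|z^j-z^*\|)_{j\ge0}$ is nonincreasing, and $\sum_{j\ge0}\lambda_j(\|r^j\|^2+\|v^j-v^*\|^2)\lesssim R^2$.
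\item\label{b:res} For all $j\ge0$,
\[
\|r^{j+1}-r^j\|^2+\|v^{j+1}-v^j\|^2\lesssim\lambda_j\bigl(\|r^j\|^2-\|r^{j+1}\|^2\bigr).
\]
Hence $(\|r^j\|)_{j\ge0}$ is nonincreasing and $\|r^k\|\lesssim R/\sqrt{\Lambda_k}$.
\item\label{b:bound} For all $j$, we have $\|x_h^j-x^*\|\le R$, $\|r^j\|\le2R$, $\|x_f^j-x^*\|\le3R$, and $\|s^j-s^*\|\le5R$.
\end{enumerate}
\end{proposition}

\subsection{Fundamental inequalities}

We use two substitutes for the objective error:
\[
\Phi_j:=\gamma\bigl(f(x_f^j)+(h+\chi_V)(x_h^j)-F(x^*)\bigr),\qquad E_j:=\Phi_j-\dotp{s^j,r^j}.
\]
The second is a relative of the Douglas-Rachford envelope~\cite{PSB}.

\begin{proposition}[Two-point inequalities]\label{prop:two}
For all $i,j$ and all $\delta>0$,
\begin{gather}
\Phi_j-\Phi_i\le-\dotp{r^j,z^j-z^i}+\dotp{r^j,s^i}-\dotp{s^j,r^i}-\dotp{r^j,(r^j+v^j)-(r^i+v^i)},\label{eq:two}\\
|E_j|\le5R\|r^j\|,\qquad \gamma\bigl(F(x_h^j)-F(x^*)\bigr)\le E_j+\gamma L\|r^j\|^{1+\nu},\label{eq:E}\\
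\delta\|s^j-s^i\|\le-\dotp{r^j-r^i,z^j-z^i}+\gamma L\delta^{1+\nu}.\label{eq:osc}
\end{gather}
\end{proposition}

\begin{proof}
By~\eqref{eq:sub}, convexity, and $u^j+v^j=-s^j-r^j$,
\[
\Phi_j-\Phi_i\le\dotp{s^j,x_f^j-x_f^i}+\dotp{u^j+v^j,x_h^j-x_h^i}
=\dotp{s^j,r^j-r^i}-\dotp{r^j,x_h^j-x_h^i}.
\]
Substituting $x_h=z+s+r+v$ gives~\eqref{eq:two}. Setting one index at a time equal to $*$ in the same display gives
\[
-\dotp{s^j-s^*,r^j}\le E_j\le-\dotp{r^j,x_h^j-x^*}.
\]
Thus Part~\ref{b:bound} of Proposition~\ref{prop:basic} yields the first bound in~\eqref{eq:E}.

For $y\in B(x^*,9R)$ and $p\in\partial f(y)$ we have $f(y)-f(x_f^j)\le\dotp{p,y-x_f^j}$. Hence, by~\eqref{eq:holder},
\begin{equation}\label{eq:upper}
\gamma f(y)\le\gamma f(x_f^j)+\dotp{s^j,y-x_f^j}+\gamma L\|y-x_f^j\|^{1+\nu}.
\end{equation}
The choice $y=x_h^j$ gives the second bound in~\eqref{eq:E}.

By Part~\ref{b:mono} of Proposition~\ref{prop:basic}, inequality~\eqref{eq:osc} will follow from
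\[
\delta\|s^j-s^i\|\le\dotp{s^j-s^i,x_f^j-x_f^i}+\gamma L\delta^{1+\nu}.
\]
If $\delta\ge6R$, this holds by~\eqref{eq:holder} and the monotonicity of $\partial f$. Otherwise choose a unit vector $e$ with $\dotp{s^i-s^j,e}=\|s^i-s^j\|$, and put $y:=x_f^j+\delta e\in B(x^*,9R)$. Now add~\eqref{eq:upper} to the subgradient inequalities
\[
\gamma f(x_f^i)+\dotp{s^i,y-x_f^i}\le\gamma f(y),\qquad
\gamma f(x_f^j)\le\gamma f(x_f^i)+\dotp{s^j,x_f^j-x_f^i}.\qedhere
\]
\end{proof}

\subsection{Interpolation of the iterates}

To handle varying relaxation parameters, we let step $j$ last $\lambda_j$ units of time. For $t\in(\Lambda_{j-1},\Lambda_j]$ put
\[
z(t):=z^j+(t-\Lambda_{j-1})r^j,\qquad
(r,s,v,\Phi,E)(t):=(r^j,s^j,v^j,\Phi_j,E_j).
\]
The path $z$ is continuous and piecewise linear, and $z'=r$ almost everywhere. It stays in $B(z^*,R)$, and its speed $\|r(t)\|$ is nonincreasing.

\begin{corollary}\label{cor:time}
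Let $m\ge1$, let $0<t\le t'\le t+m$, let $\rho\ge\|r(t)\|$, and let $\delta>0$. Then
\begin{gather}
\|r(t')-r(t)\|^2+\|v(t')-v(t)\|^2\le Cm\bigl(\|r(t)\|^2-\|r(t')\|^2\bigr),\label{eq:A}\\
\Phi(t')-\Phi(t)\le-\dotp{r(t'),z(t')-z(t)}+\dotp{r(t'),s(t)}-\dotp{s(t'),r(t)}+C\sqrt m\,\rho^2,\label{eq:B}\\
\delta\|s(t')-s(t)\|\le-\dotp{r(t')-r(t),z(t')-z(t)}+8\rho^2+\gamma L\delta^{1+\nu}.\label{eq:C}
\end{gather}
\end{corollary}

\begin{proof}
Let $t$ and $t'$ belong to steps $i\le j$. Then $\sum_{l=i}^{j-1}\lambda_l\le t'-t+2\le3m$. So~\eqref{eq:A} follows from Part~\ref{b:res} of Proposition~\ref{prop:basic} and the Cauchy-Schwarz inequality. In particular, the last term of~\eqref{eq:two} is at most $C\sqrt m\,\rho^2$. The vectors $z(t')-z(t)$ and $z^j-z^i$ differ by at most $4\rho$ in norm. Therefore \eqref{eq:two} and~\eqref{eq:osc} give \eqref{eq:B} and~\eqref{eq:C}.
\end{proof}

\section{Fixed-point residual rates}\label{sec:res}

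Suppose that the speed of the path changes by only a bounded factor on $[\Lambda,2\Lambda]$. Then most of its pieces of duration much less than $\sqrt\Lambda$ are nearly straight. Along a straight piece $E$ decreases, unless $s$ moves about as far as $z$ does. Assumption~\ref{as:holder} rules this out at high speeds.

\begin{theorem}[Residual bound]\label{thm:res}
For all $\Lambda>0$, we have $\|r(\Lambda)\|\lesssim R/\Lambda+\varrho(\Lambda)$.
\end{theorem}

\begin{proof}
Put $Q(\Lambda):=R/\Lambda+\varrho(\Lambda)$ and $b:=2^{\max\{1,\kappa\}}$, so that $Q(\Lambda)\le bQ(2\Lambda)$. We claim that
\begin{equation}\label{eq:claim}
\|r(2\Lambda)\|\le\max\{\|r(\Lambda)\|/b,\ C_1Q(2\Lambda)\}\qquad(\Lambda>0)
\end{equation}
for some $C_1\ge2$ that depends only on $\varepsilon$ and $\nu$. For $\Lambda\le1$ we have $\|r(\Lambda)\|\le2R\le C_1Q(\Lambda)$. By induction, \eqref{eq:claim} extends the bound $\|r(\Lambda)\|\le C_1Q(\Lambda)$ to each interval $(0,2^n]$, which proves the theorem.

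To prove~\eqref{eq:claim}, let $\rho:=\|r(\Lambda)\|$ and suppose that $\|r(2\Lambda)\|>\rho/b$. It suffices to show that $\rho\lesssim Q(\Lambda)$. Let $\eta\in(0,1/2]$ be a constant that we fix below, and put $m:=\eta\sqrt\Lambda$. If $\Lambda<\eta^{-6}$, then $\rho\le2\eta^{-6}R/\Lambda$. So we may assume that $\Lambda\ge\eta^{-6}$, and then $\eta^{-2}\le m\le\Lambda/2$.

For $t\in I:=[\Lambda,3\Lambda/2]$ and any function $w$, write $\Delta w(t):=w(t+m)-w(t)$. With $t'=t+m$,
\[
\dotp{r(t'),s(t)}-\dotp{s(t'),r(t)}=\Delta\dotp{s,r}(t)-\dotp{r(t')+r(t),\Delta s(t)}.
\]
Hence~\eqref{eq:B} implies
\begin{equation}\label{eq:lag}
\dotp{r(t+m),\Delta z(t)}\le-\Delta E(t)+2\rho\|\Delta s(t)\|+C\sqrt m\,\rho^2.
\end{equation}
We integrate this inequality over $I$ and estimate three terms.

First, since the speed is nonincreasing, \eqref{eq:A} gives
\begin{align*}
\dotp{r(t+m),\Delta z(t)}
&\ge\int_t^{t+m}\Bigl(\|r(t+m)\|^2-\tfrac12\|r(t+m)-r(\xi)\|^2\Bigr)d\xi\\
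&\ge\frac{m\rho^2}{b^2}-Cm^2\bigl(\|r(t)\|^2-\|r(t+m)\|^2\bigr).
\end{align*}
The integral over $I$ of the last parenthesis telescopes and is at most $m\rho^2$. So the integral of the left side of~\eqref{eq:lag} is at least $m\Lambda\rho^2/(2b^2)-Cm^3\rho^2$.

Second, by~\eqref{eq:E},
\[
-\int_I\Delta E=\int_\Lambda^{\Lambda+m}E-\int_{3\Lambda/2}^{3\Lambda/2+m}E\le10mR\rho.
\]

Third, $\dotp{\Delta r,\Delta z}$ is the derivative of $\frac12\|\Delta z\|^2$, and $\|\Delta z(\Lambda)\|^2\le m^2\rho^2\le\Lambda\rho^2$. Integrating~\eqref{eq:C} with $\delta:=\rho/(\eta m)$ therefore gives
\[
\int_I\|\Delta s\|\le\frac{5\Lambda\rho^2}{\delta}+\Lambda\gamma L\delta^\nu
=5\eta m\Lambda\rho+\Lambda\gamma L\Bigl(\frac{\rho}{\eta m}\Bigr)^{\nu}.
\]

Combine the three estimates and divide by $m\Lambda\rho$:
\[
\frac{\rho}{2b^2}\le C\Bigl(\frac{m^2}{\Lambda}+\eta+\frac1{\sqrt m}\Bigr)\rho+\frac{10R}{\Lambda}+\frac{2\gamma L}{m}\Bigl(\frac{\rho}{\eta m}\Bigr)^{\nu}.
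\]
Here $C$ does not depend on $\eta$, and the first parenthesis is at most $3\eta$. Fix $\eta$ so that $3C\eta\le1/(4b^2)$. Then
\[
\rho\lesssim R/\Lambda+\gamma L\rho^\nu\Lambda^{-(1+\nu)/2}=R/\Lambda+\rho^\nu\varrho(\Lambda)^{1-\nu}.
\]
Whichever term on the right is larger, we obtain $\rho\lesssim Q(\Lambda)$.
\end{proof}

\section{Objective convergence rates}\label{sec:obj}

\subsection{Nonergodic convergence rates}

Inserting Theorem~\ref{thm:res} directly into~\eqref{eq:E} would leave the term $R\varrho(\Lambda_k)/\gamma$. For $\nu=0$ this is still $LR/\sqrt{\Lambda_k}$. The main theorem removes it.

\begin{theorem}[Nonergodic convergence of FDRS]\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:holder} there is a constant $C$, depending only on $\varepsilon$ and $\nu$, such that for all $k\ge0$,
\begin{equation}\label{eq:main}
0\le F(x_h^k)-F(x^*)\le C\left(\frac{R^2}{\gamma\Lambda_k}+L\min\Bigl\{\frac{R}{\sqrt{\Lambda_k}},\ \varrho(\Lambda_k)\Bigr\}^{1+\nu}\right).
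\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda:=\Lambda_k$, $\varrho:=\varrho(\Lambda)$, $a:=R/\sqrt\Lambda$, and $m_0:=\Lambda^{(1+\nu)/2}$, so that $\gamma L=m_0\varrho^{1-\nu}$. Write $\mathcal E:=\gamma(F(x_h^k)-F(x^*))$. We must show that $\mathcal E\lesssim a^2+\gamma L\min\{a,\varrho\}^{1+\nu}$.

\emph{Step 1: reduction.} By~\eqref{eq:E} and $\|r^k\|\lesssim a$,
\[
\mathcal E\lesssim\sqrt\Lambda\,a^2+\gamma La^{1+\nu}.
\]
This settles the case $\Lambda<4^{1/(1-\nu)}$, because then $\sqrt\Lambda\lesssim1$, and $\gamma La^{1+\nu}\le m_0a^2\lesssim a^2$ whenever $a>\varrho$. It also settles the case in which $\Lambda\ge1$ and $a\le\varrho$, because then $\sqrt\Lambda\,a^2\le m_0a^2\le\gamma La^{1+\nu}$. So it suffices to prove that
\begin{equation}\label{eq:goal}
\mathcal E\lesssim R^2/\Lambda+\gamma L\varrho^{1+\nu}\qquad\text{whenever }\Lambda\ge4^{1/(1-\nu)}.
\end{equation}
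In this range $1\le\sqrt\Lambda\le m_0\le\Lambda/2$. Put $\rho:=\max\{\varrho,\|r(\Lambda/2)\|\}$. Then $\|r\|\le\rho$ on $[\Lambda/2,\Lambda]$. By Theorem~\ref{thm:res} and $\varrho\le\rho$,
\begin{equation}\label{eq:rho}
\rho\lesssim R/\Lambda+\varrho,\qquad\gamma L\le m_0\rho^{1-\nu}.
\end{equation}

\emph{Step 2: oscillation of the subgradients.} Let $m\in[m_0,\Lambda/2]$ and $t,t'\in[\Lambda-m,\Lambda]$. Take $\delta:=\rho(m/m_0)^{1/(1+\nu)}$ in~\eqref{eq:C}. By~\eqref{eq:rho}, the right side of~\eqref{eq:C} is at most $2m\rho^2+8\rho^2+m\rho^2\le11m\rho^2$. Thus
\begin{equation}\label{eq:sosc}
\|s(t')-s(t)\|\le11m\rho\,(m_0/m)^{1/(1+\nu)}.
\end{equation}

\emph{Step 3: shrinking windows.} Let $\bar\Phi_m$, $\bar s_m$, and $\bar r_m$ be the averages of $\Phi$, $s$, and $r$ over $[\Lambda-m,\Lambda]$. Define the corrected average
\[
H(m):=\bar\Phi_m-\dotp{\bar s_m,\bar r_m}.
\]
It is absolutely continuous on $[m_0,\Lambda/2]$. With $t:=\Lambda-m$, we have for almost every $m$
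\[
-mH'(m)=\bar\Phi_m-\Phi(t)+\dotp{s(t)-\bar s_m,\bar r_m}+\dotp{\bar s_m,r(t)-\bar r_m}.
\]
Average~\eqref{eq:B} over $t'\in[t,\Lambda]$. Since
\[
\int_t^\Lambda\dotp{r(t'),z(t')-z(t)}\,dt'=\tfrac12\|z(\Lambda)-z(t)\|^2=\tfrac12m^2\|\bar r_m\|^2,
\]
we get
\[
\bar\Phi_m-\Phi(t)\le-\tfrac m2\|\bar r_m\|^2+\dotp{\bar r_m,s(t)}-\dotp{\bar s_m,r(t)}+C\sqrt m\,\rho^2.
\]
When this is substituted into the formula for $H'$, the terms containing $r(t)$ cancel:
\[
-mH'(m)\le-\tfrac m2\|\bar r_m\|^2+2\dotp{\bar r_m,s(t)-\bar s_m}+C\sqrt m\,\rho^2
\le\tfrac2m\|s(t)-\bar s_m\|^2+C\sqrt m\,\rho^2.
\]
Divide by $m$, apply~\eqref{eq:sosc}, and integrate. Because $2/(1+\nu)>1$ and $\sqrt\Lambda\le m_0$,
\begin{equation}\label{eq:mid}
H(m_0)-H(\Lambda/2)\le C\rho^2\int_{m_0}^{\Lambda/2}\Bigl((m_0/m)^{2/(1+\nu)}+m^{-1/2}\Bigr)dm\le Cm_0\rho^2.
\end{equation}

\emph{Step 4: the shortest window.} Take $t'=\Lambda$ in~\eqref{eq:B} and average over $t\in[\Lambda-m_0,\Lambda]$. Using $\|z(\Lambda)-z(t)\|\le m_0\rho$ and then~\eqref{eq:sosc}, we find
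\[
E_k-H(m_0)\le Cm_0\rho^2+\dotp{r^k+\bar r_{m_0},\ \bar s_{m_0}-s^k}\le Cm_0\rho^2.
\]
By~\eqref{eq:rho} we also have $\gamma L\|r^k\|^{1+\nu}\le m_0\rho^2$. Hence~\eqref{eq:E} gives
\begin{equation}\label{eq:short}
\mathcal E\le H(m_0)+Cm_0\rho^2.
\end{equation}

\emph{Step 5: the longest window.} Inequality~\eqref{eq:two} with $i=*$ implies
\[
\Phi(t)\le-\dotp{r(t),z(t)-z^*}+\dotp{r(t),s^*}+C\bigl(\|r(t)\|^2+\|v(t)-v^*\|^2\bigr).
\]
Average this over $[\Lambda/2,\Lambda]$, and note that $\|\bar r_{\Lambda/2}\|=(2/\Lambda)\|z(\Lambda)-z(\Lambda/2)\|\le4R/\Lambda$. We obtain $H(\Lambda/2)\le\Gamma(\Lambda)/\Lambda$, where
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma(\Lambda):={}&\|z(\Lambda/2)-z^*\|^2-\|z(\Lambda)-z^*\|^2\\
&+C\int_{\Lambda/2}^\Lambda\bigl(\|r\|^2+\|v-v^*\|^2\bigr)+4R\sup_{t\ge\Lambda/2}\|s(t)-s^*\|.
\end{split}
\end{equation}
Parts~\ref{b:fejer} and~\ref{b:bound} of Proposition~\ref{prop:basic} show that $\Gamma(\Lambda)\lesssim R^2$.

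Finally, combine this bound on $H(\Lambda/2)$ with \eqref{eq:mid} and~\eqref{eq:short}. By~\eqref{eq:rho} and $m_0\varrho^2=\gamma L\varrho^{1+\nu}$,
\begin{equation}\label{eq:fine}
\mathcal E\le\frac{\Gamma(\Lambda)}{\Lambda}+C\Bigl(\frac{R^2}{\Lambda^{(3-\nu)/2}}+\gamma L\varrho^{1+\nu}\Bigr).
\end{equation}
This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Lipschitz continuity}

The next corollary places the same hypothesis on $f$ as \cite[Corollary 3.5]{D}.

\begin{corollary}[Nonergodic convergence with Lipschitz $f$]\label{cor:lip}
Let Assumptions~\ref{as:convex}--\ref{as:param} hold, and let $f$ be $M$-Lipschitz on $B(x^*,R)$. There is a constant $C$, depending only on $\varepsilon$, such that for all $k\ge0$,
\[
F(x_h^k)-F(x^*)\le C\left(\frac{R^2}{\gamma\Lambda_k}+\frac{M\min\{R,\gamma M\}}{\sqrt{\Lambda_k}}\right).
\]
\end{corollary}

\begin{proof}
The function $\tilde f(y):=\inf\{f(w)+M\|y-w\|:w\in B(x^*,R)\}$ is convex, is $M$-Lipschitz on $\cH$, and agrees with $f$ on $B(x^*,R)$. In particular $\partial\tilde f(x^*)=\partial f(x^*)$, so $z^*$ is also a fixed-point of FDRS applied to $\tilde f$.

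For either function, $z\mapsto x_f$ is the composition of a proximal operator, the reflection $2P_V-I$, and $I-\gamma\nabla h$. All three maps are nonexpansive. So if $\|z-z^*\|\le R$, the two proximal points both lie in $B(x^*,R)$. They minimize the same strongly convex function on that ball, and hence coincide. By induction, $f$ and $\tilde f$ generate the same iterates. Now apply Theorem~\ref{thm:main} to $\tilde f$ with $\nu=0$ and any $L>2M$, and let $L\to2M$.
\end{proof}

\subsection{H\"older differentiability}

At a fixed stepsize, \eqref{eq:main} gives the rate
\begin{equation}\label{eq:fixed}
O\bigl(\Lambda_k^{-\min\{1,\,p(\nu)\}}\bigr),\qquad p(\nu):=(1+\nu)\kappa=\frac{(1+\nu)^2}{2(1-\nu)}.
\end{equation}
The exponent $p(\nu)$ increases from $p(0)=1/2$ and reaches $1$ at $\nu=\sqrt5-2$.

\begin{corollary}[Little-$o$ rate for the last iterate]\label{cor:holder}
Let Assumptions~\ref{as:convex}--\ref{as:param} hold with $\Lambda_k\to\infty$. Suppose that $f$ is differentiable and that $\nabla f$ is H\"older continuous on bounded sets with an exponent $\nu\in(\sqrt5-2,1]$. Then $F(x_h^k)-F(x^*)=o(1/\Lambda_k)$.
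\end{corollary}

\begin{proof}
A Lipschitz map on a ball is H\"older continuous with exponent $1/2$, so we may assume that $\nu<1$. Then Assumption~\ref{as:holder} holds. The last two terms of~\eqref{eq:fine} are $o(1/\Lambda)$, because $(3-\nu)/2>1$ and $p(\nu)>1$.

It remains to show that $\Gamma(\Lambda)\to0$. Since $\|z^j-z^*\|$ converges and $r^j\to0$, the first line of~\eqref{eq:Gamma} tends to zero. The integral in~\eqref{eq:Gamma} is bounded by the tail of a convergent integral. Finally, \eqref{eq:osc} with $i=*$ gives $\limsup_j\|s^j-s^*\|\le\gamma L\delta^\nu$ for every $\delta>0$, so $s^j\to s^*$.
\end{proof}

\section{Sharpness and the best constant stepsize}

\subsection{A family of slow examples}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\nu\in[0,1)$, let $\gamma,\beta_V,L,D>0$, and let $(\lambda_j)_{j\ge0}\subseteq(0,2)$. Let $k\ge0$ and $\Lambda\ge\max\{1,\Lambda_k\}$. There is a problem with $\dim\cH\le2$ that satisfies Assumptions~\ref{as:convex} and~\ref{as:exist}, satisfies~\eqref{eq:holder} on all of $\cH$, and has the fixed-point $z^*=0$, and there is a point $z^0\in V$ with $\|z^0\|\le D$, such that
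\begin{equation}\label{eq:lower}
F(x_h^k)-F(x^*)\ge c\left(\min\Bigl\{\frac{D^2}{\gamma\Lambda},\ \frac{D^2}{\beta_V}+LD^{1+\nu}\Bigr\}+L\min\Bigl\{\frac{D}{\sqrt\Lambda},\ \varrho(\Lambda)\Bigr\}^{1+\nu}\right).
\end{equation}
The constant $c>0$ depends only on $\nu$.
\end{theorem}

\begin{proof}
It suffices to attain each of the two summands separately.

\emph{Slow drift.} Let $\cH=V=\vR$, $z^0=D$, and $0<\mu\le1/(2\gamma\Lambda)$. We use two problems.
\begin{itemize}
\item Let $f=0$ and $g(x)=\mu x^2/2$. This is admissible if $\mu\le1/\beta_V$.
\item Let $g=0$, and let $f$ equal $\mu x^2/2$ on $[-D,D]$ and continue along its tangent lines outside. Then $|f'(x)-f'(y)|\le\mu\min\{|x-y|,2D\}$, so this is admissible if $2\mu D^{1-\nu}\le L$.
\end{itemize}
In both cases $z^{j+1}=(1-\lambda_jq)z^j$ for some $q\in(0,\gamma\mu]$. Thus $z^k\ge(1-\gamma\mu\Lambda)D\ge D/2$, and the error is at least $\mu D^2/8$. The largest admissible $\mu$ gives the first summand.

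\emph{Slow rotation.} Let $\cH$ be the complex plane, $V=\vR$, and $g=0$. Let $U=e^{\mathrm i\omega}\vR$, where $0<\omega\le\omega_0:=1/(4\sqrt\Lambda)$ is chosen below. Put
\[
z^0=A:=\min\bigl\{D,\ (\gamma L/2)^{1/(1-\nu)}(300\Lambda)^{-\nu/(1-\nu)}\bigr\},\qquad d_0:=\frac{A}{300\Lambda}.
\]
Let $\varphi$ be the even convex function with $\varphi(0)=0$ and
\[
\varphi'(d)=\tfrac L2\min\{d_0^{\nu-1}d,\ d^\nu\}\qquad(d\ge0),
\]
and set $f(y):=\varphi(\operatorname{dist}(y,U))$. The odd function $\varphi'$ is nondecreasing and concave on $[0,\infty)$. Hence $|\varphi'(d)-\varphi'(d')|\le2\varphi'(|d-d'|)\le L|d-d'|^\nu$, and $f$ satisfies~\eqref{eq:holder}.

Since $g=0$ and $\lambda_j<2$, each FDRS step is nonexpansive and fixes $0$. So $|z^j|\le A$ for all $j$. Let $\mu:=(\gamma L/2)d_0^{\nu-1}$. The choice of $A$ gives $\mu d_0\ge A$. For $|w|\le A$, the point $P_Uw+(1+\mu)^{-1}P_{U^\perp}w$ is therefore within $d_0$ of $U$. There $\gamma f=\frac\mu2\operatorname{dist}(\cdot,U)^2$, so this point is $\prox_{\gamma f}(w)$. It follows that
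\[
|z^{j+1}-\zeta_jz^j|\le\lambda_jd_0,\qquad
\zeta_j:=1+\tfrac{\lambda_j}2(e^{2\mathrm i\omega}-1),
\]
because multiplication by $\zeta_j$ is the FDRS step with $P_U$ in place of $\prox_{\gamma f}$. We have $|\zeta_j|^2=1-\lambda_j(2-\lambda_j)\sin^2\omega\in[1-2\lambda_j\omega^2,1]$. Consequently,
\begin{equation}\label{eq:rot}
\Bigl|z^k-A\prod_{j<k}\zeta_j\Bigr|\le\Lambda d_0=\frac A{300},\qquad
\prod_{j<k}|\zeta_j|\ge1-2\Lambda\omega^2\ge\frac78.
\end{equation}

Next we choose $\omega$. Since $\zeta_j=1-\lambda_j\sin^2\omega+\mathrm i\lambda_j\sin\omega\cos\omega$ and $\omega\le1/4$, we have $\lambda_j\omega/2\le\arg\zeta_j\le2\lambda_j\omega$. So the continuous function $\Theta(\omega):=\sum_{j<k}\arg\zeta_j$ lies between $\Lambda_{k-1}\omega/2$ and $2\Lambda_{k-1}\omega$.
\begin{itemize}
\item If $\Theta(\omega_0)\ge\pi$, choose $\omega\le\omega_0$ with $\Theta(\omega)=\pi\lfloor\Theta(\omega_0)/\pi\rfloor$. Then $\Theta(\omega)\ge\Theta(\omega_0)/2$, and so $\omega\ge\omega_0/8$.
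\item Otherwise $\Lambda_{k-1}\omega_0<2\pi$, and the choice $\omega:=\omega_0/12$ gives $\Theta(\omega)\le\pi/3$.
\end{itemize}
In both cases $|\cos\Theta(\omega)|\ge1/2$ and $\sin\omega\ge1/(50\sqrt\Lambda)$. By~\eqref{eq:rot}, $|x_h^k|=|\operatorname{Re}z^k|\ge A/3$. Thus $d:=\operatorname{dist}(x_h^k,U)\ge A/(150\sqrt\Lambda)\ge2d_0$, and
\[
F(x_h^k)-F(x^*)=\varphi(d)\ge\int_{d/2}^d\varphi'\ge\frac L2\Bigl(\frac{A}{300\sqrt\Lambda}\Bigr)^{1+\nu}.
\]
Since $\kappa=1/2+\nu/(1-\nu)$, this gives the second summand.
\end{proof}

\begin{remark}
Take $D=R$ and $\Lambda=\Lambda_k\ge\max\{1,\beta_V/\gamma\}$. Then \eqref{eq:main} and~\eqref{eq:lower} agree up to a constant factor. In particular, the exponent in~\eqref{eq:fixed} is exact, and an $O(1/\Lambda_k)$ bound holds uniformly over the H\"older class if, and only if, $\nu\ge\sqrt5-2$. The examples depend on $k$, so these statements concern the worst case at each iteration count.
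\end{remark}

\subsection{The best constant stepsize}

The fixed-point $z^*$ depends on $\gamma$, and so does $R$. To compare stepsizes we fix $D>0$ and consider starting points with
\begin{equation}\label{eq:init}
\|P_Vz^0-x^*\|\le D,\qquad\|P_{V^\perp}(z^0-z^*)\|\le\gamma LD^\nu.
\end{equation}
Such a point is easy to construct from any $x^0\in V$ with $\|x^0-x^*\|\le D$. Indeed, $P_{V^\perp}z^*=-P_{V^\perp}s^*$, so~\eqref{eq:holder} shows that $z^0=x^0-\gamma P_{V^\perp}p^0$ satisfies~\eqref{eq:init} for every $p^0\in\partial f(x^0)$. If $f$ is $M$-Lipschitz, then $z^0=x^0$ satisfies it with $\nu=0$ and $L=2M$.

Fix $\nu$, $L$, $\beta_V$, and $D$. Let $W_N(\gamma,\lambda)$ be the supremum of $F(x_h^{N-1})-F(x^*)$ over all problems that satisfy Assumptions~\ref{as:convex} and~\ref{as:exist} and in which $f$ is finite and satisfies~\eqref{eq:holder} on $\cH$, and over all starting points that satisfy~\eqref{eq:init}.

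\begin{theorem}[Optimal constant stepsize]\label{thm:tuned}
Let $0\le\nu\le\sqrt5-2$, and put $\theta:=(1+\nu)(3+\nu)/4\in[3/4,1]$. There are $c,C>0$, depending only on $\nu$, such that for all $N\ge1$,
\[
c\Bigl(\frac{D^2}{\beta_VN}+\frac{LD^{1+\nu}}{N^\theta}\Bigr)
\le\inf_{\substack{\gamma\in(0,2\beta_V)\\ (\lambda_j)\subseteq(0,2)}}W_N(\gamma,\lambda)
\le C\Bigl(\frac{D^2}{\beta_VN}+\frac{LD^{1+\nu}}{N^\theta}\Bigr).
\]
The upper bound holds for $\lambda_j\equiv1$ and $\gamma=\min\{\beta_V,\gamma_N\}$, where $\gamma_N:=D^{1-\nu}/(LN^{1-\theta})$.
\end{theorem}

\begin{proof}
Let $\varrho_N$ be the value of $\varrho(N)$ at $\gamma=\gamma_N$. The identity $(1+\nu)\bigl(\kappa+\frac{1-\theta}{1-\nu}\bigr)=\theta$ gives
\[
\frac{D^2}{\gamma_NN}=L\varrho_N^{1+\nu}=\frac{LD^{1+\nu}}{N^\theta}.
\]
For the stated parameters, Assumption~\ref{as:param} holds with $\varepsilon=1/2$. Moreover, $\Lambda_{N-1}=N$, $\varrho(N)\le\varrho_N$, and $R\le D+\gamma_NLD^\nu\le2D$. Theorem~\ref{thm:main} now gives the upper bound.

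For the lower bound, apply Theorem~\ref{thm:lower} with $k=N-1$ and $\Lambda=2N$. Its examples satisfy~\eqref{eq:init}. Since $\gamma<2\beta_V$, the first summand of~\eqref{eq:lower} is always at least $D^2/(4\beta_VN)$. If $\gamma\le\gamma_N$, it is also at least $LD^{1+\nu}/(2N^\theta)$. If $\gamma>\gamma_N$, the second summand is at least $cL\varrho_N^{1+\nu}$, because $\varrho_N\le D/\sqrt N$.
\end{proof}

\begin{remark}
For $M$-Lipschitz $f$, the optimal stepsize is of order $\min\{\beta_V,\,D/(MN^{1/4})\}$. The last iterate reaches accuracy $\epsilon$ in $O\bigl(D^2/(\beta_V\epsilon)+(MD/\epsilon)^{4/3}\bigr)$ iterations. The bound~\eqref{eq:old} requires order $(D^2/\beta_V+MD)^2/\epsilon^2$ iterations.
\end{remark}

\section{Three-operator and primal-dual splittings}\label{sec:pd}

Replace $\chi_V$ by any closed, proper, convex function $\psi$, and replace $P_V$ by $\prox_{\gamma\psi}$ in~\eqref{eq:alg}. Let $h$ be any convex function with $(1/\beta_V)$-Lipschitz gradient. The result is the three-operator splitting of Davis and Yin~\cite{DY3} for $F=f+h+\psi$. For $h=0$ it is DRS.

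\begin{theorem}[Three-operator splitting]\label{thm:dys}
Suppose that this iteration has a fixed-point $z^*$, put $x^*:=\prox_{\gamma\psi}(z^*)$, and let Assumptions~\ref{as:param} and~\ref{as:holder} hold. Then the bounds of Theorems~\ref{thm:res} and~\ref{thm:main} remain valid.
\end{theorem}

\begin{proof}
The proofs of those theorems, including Section~\ref{sec:fund} and Appendix~\ref{app:basic}, use $\chi_V$ only through its convexity and the inclusion in~\eqref{eq:sub}. That inclusion now reads $u^j\in\gamma\,\partial\psi(x_h^j)$. They use $h$ only through its convexity and~\eqref{eq:BH}.
\end{proof}

The Chambolle-Pock algorithm~\cite{CP} minimizes $G:=\psi+\phi\circ K$, where $K$ is a bounded linear map from $\cH$ to a Hilbert space $\mathcal G$. It iterates
\begin{equation}\label{eq:cp}
x^{k+1}=\prox_{\gamma\psi}(x^k-\gamma K^*w^k),\qquad
w^{k+1}=\prox_{\sigma\phi^*}\bigl(w^k+\sigma K(2x^{k+1}-x^k)\bigr).
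\end{equation}

\begin{corollary}[Last iterate of the Chambolle-Pock algorithm]
Let $\phi$ be convex and $M$-Lipschitz, and let $x^*$ minimize $G$. Let $\gamma,\sigma>0$ satisfy $\gamma\sigma\|K\|^2\le1$, let $\|x^0-x^*\|\le D$, and let $w^0=0$. There is an absolute constant $C$ such that for all $N\ge1$,
\[
G(x^N)-G(x^*)\le C\Bigl(\frac{D^2}{\gamma N}+\frac{M^2}{\sigma\sqrt N}\Bigr).
\]
For $\gamma=D/(M\|K\|N^{1/4})$ and $\sigma=1/(\gamma\|K\|^2)$, the right side is $2CM\|K\|D/N^{3/4}$.
\end{corollary}

\begin{proof}
We use the lifting of O'Connor and Vandenberghe~\cite{OV}. On $\cH\times\mathcal G$ define
\[
\tilde K(x,y):=Kx+\bigl((\gamma\sigma)^{-1}I-KK^*\bigr)^{1/2}y,\qquad
f:=\phi\circ\tilde K,\qquad\tilde\psi(x,y):=\psi(x)+\chi_{\{0\}}(y).
\]
Then $\tilde K\tilde K^*=(\gamma\sigma)^{-1}I$, and $f$ is $(M/\sqrt{\gamma\sigma})$-Lipschitz. Put $z^k:=(x^k,0)-\gamma\tilde K^*w^k$, so that $x_h^k:=\prox_{\gamma\tilde\psi}(z^k)=(x^{k+1},0)$. By~\eqref{eq:cp}, the point $y^k:=2x_h^k-z^k-\gamma\tilde K^*w^{k+1}$ satisfies
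\[
\tilde Ky^k=K(2x^{k+1}-x^k)+(w^k-w^{k+1})/\sigma\in\partial\phi^*(w^{k+1}).
\]
Hence $\tilde K^*w^{k+1}\in\partial f(y^k)$, that is, $y^k=\prox_{\gamma f}(2x_h^k-z^k)$. Also $z^{k+1}=z^k+y^k-x_h^k$. So $(z^k)_{k\ge0}$ is a DRS sequence with $\lambda_j\equiv1$.

Since $\phi$ is continuous, there is a $w^*\in\partial\phi(Kx^*)$ with $-K^*w^*\in\partial\psi(x^*)$, and $\|w^*\|\le M$. The pair $(x^*,w^*)$ is fixed by~\eqref{eq:cp}. It therefore gives a fixed-point $z^*$ with $R\le D+M\sqrt{\gamma/\sigma}$. Apply Theorem~\ref{thm:dys} with $h=0$, $\beta_V=\gamma$, $\varepsilon=1/2$, $\nu=0$, $L=2M/\sqrt{\gamma\sigma}$, and $k=N-1$.
\end{proof}

\section{Conclusion}

We have determined the worst-case objective error of the last FDRS iterate for Lipschitz and H\"older differentiable $f$, up to constants that we have not optimized. The error is the sum of a drift term of order $1/k$ and a rotation term that shrinks with the stepsize. For Lipschitz $f$, balancing the two improves the exponent from $1/2$ to $3/4$. This requires choosing the stepsize for the length of the run; at a fixed stepsize the exponent $1/2$ of~\cite{D} stands. Thus, with its best constant stepsize, the last iterate of FDRS has a worst-case rate strictly between those of the subgradient method and the ergodic iterate.

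\appendix
\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

Put $\beta:=\beta_V/\gamma>1/2$. Fix $i$ and $j$, and write $z,r,s,u,v,x_f,x_h$ for the differences $z^j-z^i$, $r^j-r^i$, and so on. Since $s=-r-u-v$, $x_f=x_h+r$, and $z=x_h+u$,
\[
\dotp{s,x_f}+\dotp{u,x_h}+\dotp{v,x_h}=-\dotp{r,z}-\|r\|^2-\dotp{r,v}.
\]
By~\eqref{eq:sub} and~\eqref{eq:BH}, we have $\dotp{s,x_f}\ge0$, $\dotp{u,x_h}\ge0$, and $\dotp{v,x_h}\ge\beta\|v\|^2$. Completing the square and using $1-1/(4\beta)=(\bar\lambda+\varepsilon)/2$ gives
\begin{equation}\label{eq:app1}
\dotp{s,x_f}+\frac{\bar\lambda+\varepsilon}2\|r\|^2+\beta\Bigl\|v+\frac r{2\beta}\Bigr\|^2\le-\dotp{r,z}.
\end{equation}
This proves Part~\ref{b:mono}. Because $\beta>1/2$, we have $\|v\|^2\le4\beta\|v+r/(2\beta)\|^2+2\|r\|^2$. So~\eqref{eq:app1} implies
\begin{equation}\label{eq:app2}
c\bigl(\|r\|^2+\|v\|^2\bigr)\le-\dotp{r,z}-\frac{\bar\lambda}2\|r\|^2,
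\end{equation}
with $c>0$ depending only on $\varepsilon$.

For the pair $(j,*)$, inequality~\eqref{eq:app2} and $\lambda_j\le\bar\lambda$ give
\[
\|z^{j+1}-z^*\|^2\le\|z^j-z^*\|^2-2c\lambda_j\bigl(\|r^j\|^2+\|v^j-v^*\|^2\bigr).
\]
This proves Part~\ref{b:fejer}.

For the pair $(j+1,j)$ we have $z=\lambda_jr^j$, and so
\[
-\dotp{r,z}=\frac{\lambda_j}2\bigl(\|r^j\|^2-\|r^{j+1}\|^2+\|r\|^2\bigr).
\]
With~\eqref{eq:app2} and $\lambda_j\le\bar\lambda$, this proves the inequality in Part~\ref{b:res}. It follows that $\Lambda_k\|r^k\|^2\le\sum_{j\le k}\lambda_j\|r^j\|^2\lesssim R^2$.

For Part~\ref{b:bound}, return to the pair $(j,*)$. Since $\dotp{u,x_h}\ge0$, we have $\|x_h\|^2+\|u\|^2\le\|z\|^2\le R^2$. Since $\bar\lambda+\varepsilon>1$, inequality~\eqref{eq:app1} gives $\|r\|\le2R$. Finally, \eqref{eq:BH} gives $\|v\|\le\|x_h\|/\beta\le2R$. The bounds on $x_f=x_h+r$ and $s=-r-u-v$ follow. \qed

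\end{document}
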